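\documentclass[12pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\disc}{\mathrm{disc}}

\title{Coreset Bounds for Kernel Density Estimators via Sharpening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof, without chaining, of the two main kernel discrepancy theorems of Bozzai and Rothvoss, including their randomized polynomial time algorithms. We write the kernel as an average of translates of a sharper positive definite kernel, and we color the data for the sharper kernel. Jensen's inequality then turns a subgaussian estimate at each single query into a bound for all queries at once. The Gram--Schmidt walk still supplies the coloring, but Dudley's inequality, the kernel metric and all covering number estimates are no longer needed. The proof works under a strictly weaker hypothesis on the kernel.
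\end{abstract}

\maketitle

\section{Introduction}

A kernel density estimator turns a finite sample into a function by placing a bump at every sample point. For a kernel $K:\R^d\times\R^d\to\R$ and a data set $X\subseteq\R^d$ of $n$ points, it is given by
\[
\mathrm{KDE}_X(y)=\frac1n\sum_{x\in X}K(x,y).
\]
Each evaluation reads all of $X$, so one looks for a small subset that gives nearly the same answers.

\begin{definition}[KDE $\varepsilon$-coreset]
A set $X'\subseteq X$ is an \emph{$\varepsilon$-coreset} if $\|\mathrm{KDE}_X-\mathrm{KDE}_{X'}\|_\infty\le\varepsilon$.
\end{definition}

\subsection{The Discrepancy Approach}

A standard way to build a coreset is to split the data into two halves with nearly equal estimators, discard one half, and repeat \cite{Phillips,PT}. The error of one round is governed by the following quantity.

\begin{definition}[Kernel Discrepancy]
For a coloring $\beta\in\{\pm1\}^X$, put
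\[
f_\beta(y):=\sum_{x\in X}\beta(x)K(x,y).
\]
The \emph{kernel discrepancy} of $X$ is $\disc_K(X):=\min_\beta\|f_\beta\|_\infty$. Its supremum over data sets of size $n$ is written $\disc_K(n)$.
\end{definition}

\subsection{Positive Definite Kernels}

We call a kernel \emph{positive definite} if all of its Gram matrices are symmetric and positive semidefinite. Equivalently, $K(x,y)=\langle\phi(x),\phi(y)\rangle$ for some \emph{feature map} $\phi$ into a Hilbert space \cite{Aronszajn}. Sums and averages of positive definite kernels are positive definite. In terms of a feature map, coloring $X$ amounts to balancing the vectors $\phi(x)$.

\subsection{Summary of Known Results}

Banaszczyk's theorem \cite{Ban}, made algorithmic by the Gram--Schmidt walk \cite{BDGL}, gives a random coloring for which each value $f_\beta(y)$ is $O(1)$-subgaussian when $K(x,x)=1$. The difficulty is to pass from one query $y$ to the supremum over all queries.

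Phillips and Tai \cite{PT} did so with a fine net and obtained discrepancy $O(\sqrt{d\log n})$ for decaying Lipschitz positive definite kernels. For the Gaussian kernel in fixed dimension, Tai \cite{Tai} obtained a constant. Bozzai and Rothvoss \cite{BR} replaced the single net by chaining. They equip the queries with the metric $\|\phi(y)-\phi(y')\|$, estimate its covering numbers at every scale, and apply Dudley's inequality, first in expectation and then as a tail bound. We know of no other proof of their theorems. Cohen's recent application to attention coresets \cite{Cohen} also goes through Dudley's inequality. The new samplers of Aden-Ali \cite{AA} and of Guo, Spielman and Zhang \cite{GSZ} can replace the Gram--Schmidt walk, in \cite{BR} and here alike, but they leave the passage to the supremum unchanged.

\subsection{Our Contributions}

Write $B$ for the Euclidean unit ball of $\R^d$. We take the next definition from \cite{BR}.

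\begin{definition}[Impact Radius and Query Space]
The \emph{impact radius} $r_K(n)$ is the infimum of those $r\ge0$ for which $\|x-y\|_2\ge r$ forces $|K(x,y)|\le1/n$. The \emph{query space} of $X$ is $Q:=X+r_K(n)B$.
\end{definition}

The hypotheses in \cite{BR} are as follows:
\begin{enumerate}
\item[(i)] $K$ is positive definite;
\item[(ii)] $K(x,x)=1$;
\item[(iii)] $K(x,y)=\kappa(\alpha\|x-y\|_2)$ for some $\alpha>0$ and some continuous, strictly decreasing $\kappa:\R_{\ge0}\to[-1,1]$;
\item[(iv)] $I:=\int_0^{b}h(r)\,\mathrm{d}r=O(1)$, where $h(r):=\sqrt{-\ln\kappa^{-1}(1-r^2/2)}$ and $b:=\sqrt{2-2\kappa(1)}$ is the right endpoint of the domain of $h$.
\end{enumerate}
In place of (iv), we only need:
\begin{enumerate}
\item[(iv$'$)] there is a constant $\rho\in(0,\frac12]$ with $\sum_{j\ge1}\big(1-\kappa(\rho^j)\big)\le1$.
\end{enumerate}

\begin{lemma}\label{dini}
Under (ii) and (iii), condition (iv) implies (iv$'$) with $\rho=e^{-1-I^2}$.
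\end{lemma}

\begin{proof}
Since $h$ is decreasing, $rh(r)\le I$. For $u\ge0$ we have $h(r)^2>u$ exactly when $r^2/2<1-\kappa(e^{-u})$. Hence, with $\lambda:=1+I^2$,
\[
\sum_{j\ge1}\big(1-\kappa(e^{-j\lambda})\big)=\sum_{j\ge1}\int_0^b r\,\mathbf 1[h(r)^2>j\lambda]\,\mathrm{d}r\le\frac1\lambda\int_0^b rh(r)^2\,\mathrm{d}r\le\frac{I^2}{\lambda}\le1.\qedhere
\]
\end{proof}

The next two statements therefore contain the two main results of Bozzai and Rothvoss \cite[Theorems 1.8 and 1.9]{BR}. Our algorithms use real arithmetic and evaluations of $K$, run in expected time polynomial in $n$ and $d$, and succeed with probability at least $2/3$.

\begin{theorem}\label{Thm1}
Let $K$ satisfy (i)--(iii) and (iv$'$), let $X\subseteq\R^d$ be a data set, and let $R>0$. A randomized polynomial time algorithm finds a coloring $\beta$ with
\[
\sup_{y\in RB}|f_\beta(y)|=O\Big(\sqrt{d\log(2\max\{R\alpha,1\})}\Big).
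\]
If $Q\subseteq RB$, then the same bound holds for $\|f_\beta\|_\infty$, and hence for $\disc_K(X)$.
\end{theorem}

\begin{theorem}\label{Thm2}
Let $K$ satisfy (i)--(iii) and (iv$'$), and let $1/n$ lie in the range of $\kappa$. Then\footnote{In \cite{BR} the logarithm is written as $\log\kappa^{-1}(1/n)$. The maximum and the factor $2$ only keep it positive when $\kappa^{-1}(1/n)$ is small.}
\[
\disc_K(n)\le2^{O(d)}\sqrt{\log(2\max\{\kappa^{-1}(1/n),1\})}.
\]
For any data set of size $n$, a randomized polynomial time algorithm finds a coloring that meets this bound.
\end{theorem}

The idea is that averages over balls are easy to bound uniformly: by Jensen's inequality, one integral of $e^{g^2}$ controls the averages of $g$ over all balls of a given radius in a bounded region. We arrange for $f_\beta$ to be, up to a bounded term, a mixture of such averages. To do so we color for a sharpened kernel $L$, of which $K$ is a blurred version. Lemmas \ref{pd} and \ref{key}, both proved from first principles, take the place of the kernel metric, the covering estimates and both forms of Dudley's inequality. No tail bound for an increment $f_\beta(y)-f_\beta(y')$ is used. In Section \ref{applications} we give a kernel to which our proof applies although the entropy integral (iv) diverges.

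Several ingredients have precedents. Balancing feature vectors follows \cite{PT,BR}. Dwivedi and Mackey \cite{DM} balance a rougher ``square-root'' kernel to obtain guarantees for a smoother one, though they bound the resulting supremum by a covering argument. Controlling averages by an exponential integral is familiar from Garsia, Rodemich and Rumsey \cite{GRR} and from PAC-Bayesian bounds \cite{Catoni}. Our sharpening operator is a form of unsharp masking from image processing, and its inverse is the usual resolvent of a random walk. For Theorem \ref{Thm2} we keep the partition into cells of \cite{Tai,BR}, and, like Tai, we test the coloring of each cell before accepting it.

\section{Preliminaries}

After replacing $X$ by $\alpha X$ and $R$ by $\max\{R\alpha,1\}$, we may assume in this section and the next that $\alpha=1$ and $R\ge1$.

\subsection{The Gram--Schmidt Walk}

We quote one result from discrepancy theory, the same one that is quoted in \cite{BR}.

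\begin{theorem}[Gram--Schmidt Walk \cite{BDGL}]\label{gsw}
There are an absolute constant $c\ge1$ and a randomized polynomial time algorithm with the following property. Given the Gram matrix of vectors $v_1,\dots,v_n$ of norm at most $1$ in a Hilbert space, it returns $\beta\in\{\pm1\}^n$ such that
\[
\E\exp\Big(\frac1{c^2}\Big\langle\sum_i\beta_iv_i,\theta\Big\rangle^2\Big)\le2\qquad\text{whenever }\|\theta\|\le1.
\]
\end{theorem}

The statement in \cite{BDGL} is that the signed sum of vectors in $\R^m$ is $O(1)$-subgaussian. To get the form above, factor the Gram matrix, project $\theta$ onto the span of the $v_i$, and use the equivalent definitions of subgaussianity \cite[Proposition 2.5.2]{Vershynin}.

\subsection{Sharpening and Averaging}

Let $U$ be uniform in $B$. For a bounded continuous $f:\R^d\to\R$ and $j\in[n]$, define
\[
A_jf(y):=\E f(y+\rho^jU),\qquad Sf:=f+\sum_{j=1}^n(f-A_jf).
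\]
The \emph{sharpened kernel} $L$ is given by $L(x,\cdot):=S\big(K(x,\cdot)\big)$. The first lemma says that $L$ is as easy to balance as $K$.

\begin{lemma}\label{pd}
If $K$ satisfies (i)--(iii) and (iv$'$), then $L$ is positive definite and $L(x,x)\le2$ for all $x$.
\end{lemma}

\begin{proof}
For each $u\in\R^d$, translation invariance gives
\[
2K(x,y)-K(x,y+u)-K(x,y-u)=\big\langle\phi(x)-\phi(x+u),\,\phi(y)-\phi(y+u)\big\rangle,
\]
which is a positive definite kernel. Averaging over $u=\rho^jU$ shows that $K-A_jK$ is positive definite, and hence so is $L$. Since $\kappa$ is decreasing, $L(x,x)\le1+\sum_{j=1}^n(1-\kappa(\rho^j))\le2$.
\end{proof}

The second lemma bounds the supremum of any function by a single average of its sharpening.

\begin{lemma}\label{key}
There is a random point $Y\in\R^d$, which depends only on $d,n,\rho,R$ and can be sampled in expected polynomial time, such that for every bounded continuous $f$ and $g:=Sf$,
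\[
\sup_{y\in RB}|f(y)|\le\frac{\|g\|_\infty}{n+1}+\sqrt{\ln\E\, e^{g(Y)^2}}+3\sqrt{d\ln(2R/\rho)}.
\]
\end{lemma}

\begin{proof}
The definition of $g$ can be rewritten as
\[
f=\frac{g+A_1f+\dots+A_nf}{n+1}.
\]
Roll a fair die with faces $0,1,\dots,n$ until it shows $0$, and let $j_1,\dots,j_m$ be the earlier rolls. Substituting the identity into itself repeatedly gives
\[
f=\E\,[A_{j_1}\cdots A_{j_m}g],
\]
because the remainder after $k$ rounds is at most $(\frac n{n+1})^k\|f\|_\infty$. Let $T:=\min_i j_i$, with $T=\infty$ if $m=0$. For $0\le j\le n$, we have $T>j$ exactly when $0$ is the first of the faces $0,\dots,j$ to appear, which has probability $\frac1{j+1}$. So $\mathbb P[T=\infty]=\frac1{n+1}$, and $\mathbb P[T=j]=\frac1{j(j+1)}$ for $j\in[n]$.

The operators $A_j$ commute. Keep one factor $A_T$, and let $Z$ be the sum of the independent steps $\rho^{j_i}U_i$ belonging to the other factors, with $Z=0$ if there are none. Then for every $y$,
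\begin{equation}\label{mixture}
f(y)=\frac{g(y)}{n+1}+\E\big[\mathbf 1_{T<\infty}\,A_Tg(y+Z)\big].
\end{equation}

Let $w(z)\ge1$ be the average of $e^{g^2}$ over $z+2RB$. If $y\in RB$, this ball contains $y+z+\rho^jB$. Jensen's inequality and a comparison of the two volumes give
\[
\exp\big((A_jg(y+z))^2\big)\le A_j(e^{g^2})(y+z)\le(2R/\rho^j)^d\,w(z)\le(2R/\rho)^{jd}\,w(z).
\]
Thus $|A_jg(y+z)|\le\sqrt{\ln w(z)}+\sqrt{jd\ln(2R/\rho)}$, a bound that does not depend on $y$. Inserting it into \eqref{mixture}, we get
\[
\sup_{y\in RB}|f(y)|\le\frac{\|g\|_\infty}{n+1}+\E\sqrt{\ln w(Z)}+\sqrt{d\ln(2R/\rho)}\,\sum_{j=1}^n\frac{\sqrt j}{j(j+1)}.
\]
The sum is less than $\sum_{j\ge1}j^{-3/2}<3$, and $\E\sqrt{\ln w(Z)}\le\sqrt{\ln\E w(Z)}$ by concavity. So $Y:=Z+2RU$, with $U$ independent of $Z$, has the required property. Sampling it takes $n+1$ rolls on average.
\end{proof}

\section{Proofs of Theorems \ref{Thm1} and \ref{Thm2}}

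The first proof uses only that $|X|\le n$, which will let us apply it to subsets of the data in the second.

\begin{proof}[Proof of Theorem \ref{Thm1}]
By Lemma \ref{pd}, $L$ has a feature map $\psi$ with $\|\psi(x)\|^2\le2$ for all $x$. For a coloring $\beta$, let
\[
g_\beta(z):=Sf_\beta(z)=\sum_{x\in X}\beta(x)L(x,z)=\Big\langle\sum_{x\in X}\beta(x)\psi(x),\,\psi(z)\Big\rangle,
\]
and note that $\|g_\beta\|_\infty\le2n$. Draw $\beta$ by applying Theorem \ref{gsw} to the vectors $\psi(x)/2$. With $\theta=\psi(z)/2$ and $\sigma:=6c$, we obtain
\begin{equation}\label{pointwise}
\E_\beta\exp\big(2g_\beta(z)^2/\sigma^2\big)\le3\qquad\text{for every }z\in\R^d,
\end{equation}
even with $2$ in place of $3$. Put $W(\beta):=\E_Y\exp(g_\beta(Y)^2/\sigma^2)$. Then $\E\, W(\beta)^2\le3$ by \eqref{pointwise}, so $W(\beta)\le3$ with probability at least $2/3$. Lemma \ref{key}, applied to $f_\beta/\sigma$, shows that every coloring satisfies
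\begin{equation}\label{certificate}
\sup_{y\in RB}|f_\beta(y)|\le2+\sigma\sqrt{\ln W(\beta)}+3\sigma\sqrt{d\ln(2R/\rho)}.
\end{equation}
This proves the bound on $RB$. For $y\notin Q$, each term of $f_\beta(y)$ has absolute value at most $1/n$, so $|f_\beta(y)|\le1$.

For the running time, we check that an estimate of the Gram matrix $G:=(L(x,x'))_{x,x'\in X}$ is enough. Each entry of $G$ is the mean of a random variable that is bounded by $2n+1$ and computed from $n+1$ values of $K$. By Hoeffding's inequality, polynomially many samples give a symmetric $\widehat G$ within $1/n$ of $G$ in every entry, except with probability $e^{-n^2}$. Then $\widehat G-G$ has operator norm at most $1$, so $\widehat G-G+\mathrm{Id}$ is the Gram matrix of some vectors $\xi_x$ with $\|\xi_x\|^2\le2$. The vectors $(\psi(x),\xi_x)$ have norm at most $2$ and the known Gram matrix $\widehat G+\mathrm{Id}$, and their inner products with $(\psi(z),0)$ are still $L(x,z)$. We use them in place of the $\psi(x)$, and return any coloring if the input to the walk is invalid. Since $2g_\beta^2/\sigma^2\le n^2$, a failure of the sampling adds at most $1$ to the expectation in \eqref{pointwise}. So \eqref{pointwise} holds for this algorithm.
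\end{proof}

By Lemma \ref{dini}, the bound \eqref{certificate} is $O\big(\sqrt{d\log(2R)}+I\sqrt d\big)$ when $W(\beta)\le3$. Thus the dependence on $I$ also matches that of the chaining proof.

\begin{proof}[Proof of Theorem \ref{Thm2}]
First, $\kappa\ge0$. Indeed, the Gram matrix of $m$ points at mutual distances at least $t$ has a nonnegative sum of entries, so $m+m(m-1)\kappa(t)\ge0$ for all $m$. Let $r$ be the first of the numbers $1,2,4,\dots$ with $\kappa(r)\le1/n$.\footnote{An algorithm can abandon this search after $n^2$ doublings, since every coloring then meets the bound.} Then $r\le2\max\{\kappa^{-1}(1/n),1\}$, and $|K(x,y)|\le1/n$ whenever $\|x-y\|_2\ge r$.

Split $X$ into cells greedily: choose an unassigned point $q$ as a center, and let its cell $X_q$ consist of all unassigned points in $q+rB$. Distinct centers are more than $r$ apart. Apply \eqref{certificate} to each cell, with the origin moved to $q$ and $R=2r$. Any coloring of $X_q$ with $W=O(1)$ has signed kernel sum at most $D=O(\sqrt{d\log(2r)})$ in absolute value throughout $q+2rB$. Let $\beta$ combine such colorings of all the cells.

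Fix $y\in\R^d$. At most $5^d$ centers lie in $y+2rB$, because the balls of radius $r/2$ around them are disjoint and lie in $y+\frac52rB$. Every point in any other cell is at distance more than $r$ from $y$. Therefore $|f_\beta(y)|\le5^dD+1$, which is the claimed bound.

It remains to find colorings with $W=O(1)$ for all cells simultaneously. Since $W$ is an expectation, we can estimate it. Draw $2n$ independent candidates for each cell. For each candidate, let $\widehat W$ be the mean of $\exp(g_\beta(Y)^2/\sigma^2)$ over $N:=54n^2$ independent copies of $Y$. Each of the following fails with probability at most $1/9$.
\begin{itemize}
\item Every cell has a candidate with $W\le3$. The failure probability is at most $n3^{-2n}$.
\item Every candidate has $|\widehat W-W|\le1$. There are at most $2n^2$ candidates, and $\E(\widehat W-W)^2\le3/N$ by \eqref{pointwise}.
\item All the values $g_\beta(Y)$ that we need are computed to within $1/n$. As for $G$, polynomially many samples suffice.
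\end{itemize}
Since $|g_\beta|\le2n$ and $\sigma\ge6$, the last event gives each $\widehat W$ to within a factor of $2$. In each cell we keep the candidate with the smallest computed value. That value is at most $2(3+1)=8$, so this candidate has $W\le2\cdot8+1=17$.
\end{proof}

\section{Applications to Specific Kernels}\label{applications}

\subsection{The Gaussian and Laplacian Kernels}

These positive definite kernels correspond to $\kappa(t)=e^{-t^2}$ and $\kappa(t)=e^{-t}$. We recover the discrepancy bounds from which \cite{BR} derive their coresets by halving.

\begin{coro}
Let $K$ be the Gaussian or Laplacian kernel, and let $n\ge3$. Then $\disc_K(n)\le2^{O(d)}\sqrt{\log\log n}$, and every $X\subseteq R_0B$ of size $n$ satisfies
\[
\disc_K(X)=O\big(\sqrt{d\log(2+\alpha R_0+\log n)}\big).
\]
\end{coro}

\begin{proof}
In both cases $1-\kappa(t)\le t$ on $[0,1]$, so (iv$'$) holds with $\rho=1/2$. Also $\alpha r_K(n)=\kappa^{-1}(1/n)\le\ln n$. Apply Theorem \ref{Thm2} for the first bound, and Theorem \ref{Thm1} with $R=R_0+r_K(n)$ for the second.
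\end{proof}

\subsection{The Exponential and Hellinger Kernels}

For these kernels, both data and queries are restricted to a compact domain.

\begin{coro}
The kernel $\exp(-\alpha(1-\langle x,y\rangle))$ on the unit sphere of $\R^d$, and the kernel $\exp(-\alpha\sum_i(\sqrt{x_i}-\sqrt{y_i})^2)$ on the standard simplex of $\R^d$, have discrepancy $O(\sqrt{d\log(2\max\{\alpha,1\})})$.
\end{coro}

\begin{proof}
As observed in \cite{BR}, the first kernel equals $\exp(-\frac\alpha2\|x-y\|_2^2)$ on the sphere, and taking square roots of coordinates turns the second into a Gaussian kernel on a subset of the sphere. Apply Theorem \ref{Thm1} with $R=1$.
\end{proof}

\subsection{A Kernel with Divergent Entropy Integral}

To see that (iv$'$) is strictly weaker than (iv), consider the mixture of Laplacian kernels
\[
\kappa(t)=\sum_{m\ge1}a_m\exp\big(-e^{2^m}t\big),
\]
where the $a_m$ are proportional to $2^{-m}m^{-2}$ and sum to $1$. It satisfies (i)--(iii). From $1-e^{-s}\le\min\{1,s\}$ we get
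\[
J:=\int_0^\infty\big(1-\kappa(e^{-u})\big)\,\mathrm{d}u\le\sum_{m\ge1}a_m(2^m+1)<\infty.
\]
The integrand is decreasing, so (iv$'$) holds with $\rho=e^{-1-J}$. On the other hand, the set $\{r:h(r)>v\}$ has length $\sqrt{2-2\kappa(e^{-v^2})}$, which is at least $\sqrt{a_m}$ for $0\le v\le2^{m/2}$. Hence
\[
I\ge\sum_{m\ge1}\big(2^{m/2}-2^{(m-1)/2}\big)\sqrt{a_m}=\infty.
\]

\section{Conclusions and Further Questions}

Coloring for a sharpened kernel reduces the two main theorems of \cite{BR} to a one-point subgaussian estimate and Jensen's inequality. The cost is a polynomial amount of sampling to estimate the Gram matrix. Lemma \ref{pd} uses translation invariance, so our argument does not cover the separate theorem of \cite{BR} on the Jensen--Shannon kernel. It would be interesting to find a sharpening operator on the simplex that does. We also do not know whether Theorem \ref{Thm1} holds under (i)--(iii) alone.

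\end{document}
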